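# What Polyhedron Attention Can Express: A Jump Criterion for Sums of Products of ReLUs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying gates is a standard way to model feature interactions. The Polyhedron Attention Module (PAM) multiplies clipped affine gates along the paths of an oblique tree, so its outputs are piecewise polynomials. We determine which piecewise polynomials occur, in every dimension and degree: exactly those whose $r$-fold jumps vanish to order $r$, for every $r$. Each of them is a sum of products of ReLUs that bend only along its own hyperplanes, with no more factors than its degree. In particular, every $C^{p-1}$ spline in $p$ variables has such an expansion, and this smoothness threshold is sharp. We compute the dimension of the resulting spaces from the intersection pattern of the hyperplanes, and identify the interactions that every representation must contain. Finally, we characterize the splines that are limits of models with bounded weights, for each interaction order. One consequence is that every $C^1$ spline is, on compact sets, a shallow ReLU network of finite cost.

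## 1 Introduction

Many predictive models express interactions as products of simple gates. Examples include adaptive regression splines [2], hierarchical mixtures of experts [3], and the PAM of Zhu et al. [1]. PAM was designed to fit different polynomial interactions on different polyhedrons. However, the polyhedrons share gates, so their polynomials cannot be chosen freely.

Continuity is not the only constraint. Write $\sigma(z)=\max(z,0)$, and call $\sigma(\ell)$ a *hinge* when $\ell$ is affine. The function $\max(0,x_1,x_2)$ is not a sum of products of hinges. Its square is:

$$\max(0,x_1,x_2)^2=\sigma(x_1)\sigma(x_1-x_2)+\sigma(x_2)\sigma(x_2-x_1)+\sigma(x_1)\sigma(x_2)-\sigma(x_1)\sigma(-x_2)-\sigma(-x_1)\sigma(x_2).$$

With a third feature, no positive power of $\max(0,x_1,x_2,x_3)$ has such a formula. One invariant explains all three facts.

Let $\Omega\subset\mathbb R^p$ be bounded, open and convex. Let $\mathcal H$ consist of distinct hyperplanes $H_i=\{\ell_i=0\}$, $i=1,\dots,m$. The components of $\Omega\setminus\bigcup H_i$ are the *polyhedrons*. The intersections of subfamilies of $\mathcal H$ that meet $\Omega$, including $\mathbb R^p$, are the *flats*. A function is *piecewise polynomial on $\mathcal H$* if it is a polynomial on each polyhedron. It is a *spline* if it also extends continuously to $\Omega$. Every finite polyhedral partition can be refined to this form.

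**Definition 1 ($r$-fold jump)** *A flag of length $r$ is a chain of affine subspaces $\mathbb R^p=F_0\supset F_1\supset\dots\supset F_r$ meeting $\Omega$, with $\operatorname{codim}F_j=j$, together with a unit normal $n_j$ to $F_j$ inside $F_{j-1}$. A point $y\in F_j\cap\Omega$ is generic if every $H_i$ through $y$ contains $F_j$. Let $J_0(y)\in\mathbb R[\mathbf x]$ be the polynomial that equals $f$ near $y$. For generic $y\in F_j\cap\Omega$ and small $\varepsilon>0$, set*

$$J_j(y)=J_{j-1}(y+\varepsilon n_j)-J_{j-1}(y-\varepsilon n_j).\tag{1}$$

*The polynomials $J_r(y)$ are the $r$-fold jumps of $f$ along the flag. If one of them is nonzero, $F_r$ is called active. We write $\rho(f)$ for the largest codimension of an active subspace, with $\rho(0)=0$.*

For $\max(0,x_1,x_2)$, the jump across $x_1=0$ is $x_1$ where $x_2<0$ and is $0$ where $x_2>0$. Its 2-fold jump at the origin is therefore $\pm x_1$.

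Earlier exact results concern low degree or low dimension. Iterated jumps go back to Varchenko and Gelfand [4], who used them to study piecewise constant functions as polynomials in step functions. Koutschan et al. [5] applied them to gradients, to find how many arguments the maxima in a piecewise linear representation need. A linear spline is a linear combination of hinges exactly when its gradient jump is constant along each hyperplane [6]. Chui and Wang [7] described splines on line arrangements in the plane.

The general representation theorems use nested nonlinearities. Splines are polynomials in simplicial hat functions [8], and they are max-min combinations of polynomials [9]. Hu and Xu [10] recently showed that three hidden layers of ReLU powers represent all splines. They also showed that three are necessary once $p\ge3$ and the degree is at least two. For PAM itself, Zhu et al. [1] give approximation theorems. These results do not decide what one layer of hinges, followed by products, can represent.

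For infinitely wide shallow networks of finite cost, Ongie et al. [11] conjectured, and McCarty [12] proved, that the piecewise linear members are just the finite networks. E and Wojtowytsch [13] gave necessary conditions on singular sets. We know of no earlier criterion covering splines of all degrees, or products of hinges.

Our contributions are as follows:

- We characterize the outputs of PAM by their jumps (Theorem 1). This gives a truncated power expansion for all $C^{p-1}$ splines, and shows that PAM computes a ReLU network exactly only if one hidden layer already does.
- We compute the number of degrees of freedom on any arrangement (Theorem 2).
- We determine the interactions forced by a function, and the least tree depth that represents it (Theorem 3).
- We determine which splines have finite cost at each interaction order (Theorem 4). McCarty's theorem, for finitely many pieces, is the case of degree one and order one.

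## 2 Motivation - Reinterpreting PAM as an Algebra

A PAM of depth $D$ has the form [1, Eqs. 8 and 9]

$$f(\mathbf x)=V_0(\mathbf x)+\sum_nV_n(\mathbf x)\prod_{i\in\mathrm{path}(n)}\max\big(\min(\pm(W_i\mathbf x+b_i)+U_i,\,2U_i),\,0\big).\tag{2}$$

Here $n$ runs over the nodes of a binary tree, each path carries at most $D-1$ gates, the $V_n$ are affine, and $U_i>0$. As in the forests of [1], we allow finite sums of trees, and we call such a sum a PAM too. This only affects depth: a root with $W=0$ and $b=0$ adds two trees.

Each gate is a difference of two hinges. Conversely, on the bounded set $\Omega$, each hinge is a gate with $U$ large. Setting all but one value function to zero isolates a single product. Hence **the PAMs on $\Omega$ are exactly the polynomials in hinges**.

The *order* of a PAM $f$ is the least $k$ such that $f$ is a linear combination of products of at most $k$ hinges. It is at least $\deg f$, the largest degree of a piece. A priori it could be much larger, because high powers and auxiliary hyperplanes might cancel.

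Stacking removes all restrictions on splines. They are spanned by powers of maxima of affine functions [10, Theorem 5.1], and these maxima are ReLU networks with two hidden layers [10, Eq. 4.2]. Two sufficiently wide PAM levels therefore compute every spline. The question to settle is the single level.

## 3 The Jump Criterion

### 3.1 Characterizing the function class

A polynomial *vanishes to order $r$* on $F$ if all its partial derivatives of order less than $r$ vanish on $F$. A set $S\subseteq\{1,\dots,m\}$ is *independent* if $\bigcap_{i\in S}H_i$ is a flat of codimension $|S|$.

**Theorem 1** *Let $f$ be piecewise polynomial on $\mathcal H$, of degree at most $k$. The following are equivalent.*

*(a) $f$ is a PAM, of any size and with any gates.*

*(b) $f=G(\sigma(\mu_1),\dots,\sigma(\mu_N))$ for some affine $\mu_j$ and some $G\in C^\infty(\mathbb R^N)$.*

*(c) For every $r\ge1$ and every flag of length $r$, the $r$-fold jumps of $f$ vanish to order $r$ on $F_r$.*

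*(d) There are polynomials $q_S$ with $\deg q_S\le k-|S|$ such that*

$$f=\sum_{S\text{ independent},\ |S|\le\rho(f)}q_S\prod_{i\in S}\sigma(\ell_i).\tag{3}$$

*In particular, the order of a PAM equals its degree.*

Only flags of flats can carry a nonzero jump, so (c) is a finite system of linear equations in the coefficients of $f$. Its case $r=1$ is continuity. By (b), the same criterion governs the piecewise polynomials computed by one ReLU layer followed by arbitrary smooth layers, such as softmax attention.

The difficult implication is from (c) to (d), at flats where many hyperplanes meet. We separate the two roles of $\ell_i$ in $\sigma(\ell_i)=\ell_i\cdot\mathbb 1(\ell_i>0)$. This lets us remove variables from the polynomial factor while the partition stays fixed. The induction on a generic linear form is adapted from the work of Conca and Herzog on products of linear ideals [14]. The proof is in Appendix A.

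**Corollary 1**

1. *Every spline of class $C^{p-1}$ has the expansion (3).*
2. *For every $p\ge2$, some spline of class $C^{p-2}$ is not a PAM.*
3. *A ReLU network of any depth equals a PAM on $\Omega$ if and only if it equals a network with one hidden layer on $\Omega$.*

**Remark 1** For $p=1$, part 1 is the classical truncated power expansion. In general, a polynomial of degree $k$ is one layer of $\sigma^k$ units [10, Lemma 2.6]. So $C^{p-1}$ splines need only two hidden layers, compared with the three that general splines need in [10]. Theorem 3 of [1] matches any ReLU network with probability tending to one. Part 3 shows that exact equality is possible only for shallow functions.

### 3.2 Counting the degrees of freedom

Let $\mathcal A_k$ be the space of PAMs that are piecewise polynomial on $\mathcal H$ with degree at most $k$. The terms of (3) are linearly dependent in general, but the dimension can still be computed.

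Attach a polynomial $\pi_F(z)$ to each flat. Put $\pi_{\mathbb R^p}=1$. For $\operatorname{codim}F=r\ge1$, let $\pi_F$ be the unique polynomial of degree less than $2r$ such that

$$z^r\ \text{ divides }\ \pi_F,\qquad(1-z)^r\ \text{ divides }\sum_{\text{flats }G\supseteq F}(-1)^{\operatorname{codim}G}\pi_G.\tag{4}$$

Existence and uniqueness follow from the Chinese remainder theorem.

**Theorem 2** *For every arrangement,*

$$\sum_{k\ge0}(\dim\mathcal A_k)\,z^k=\frac{\sum_F\pi_F(z)}{(1-z)^{p+1}}.$$

*Thus $\dim\mathcal A_k$ depends only on $p$, $k$ and the inclusion order of the flats.*

**Remark 2** The recursion (4) resembles the one defining Kazhdan–Lusztig polynomials of matroids [15]. Dimension formulas for ordinary spline spaces on arrangements are much more delicate, already in three variables [16]. The proof is in Appendix B.

## 4 Model Interpretation

Many parameter settings give the same PAM, so a product of gates in a fitted tree may be an artifact. The active flats depend on the function alone. They identify the interactions that cannot be removed.

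**Theorem 3** *Let $f$ be a PAM.*

1. *Write $f$ in any way as a sum of terms, each a polynomial times a product of hinges. Then every active flat of codimension $r$ is the intersection of $r$ hinge hyperplanes from a single term.*
2. *Conversely, $f=\sum_{F\text{ active}}f_F$, where $f_F$ has the form (3) with $k=\deg f$ and uses only hyperplanes containing $F$.*
3. *The least depth of a sum of trees computing $f$ is $\max(\deg f,\ \rho(f)+1)$.*

The degree counts the factors that are needed, and $\rho$ counts how many of them must bend. The proof is in Appendix C.

## 5 Theoretical Justification - Approximation with Bounded Weights

PAMs approximate every continuous function on a compact set if their weights may grow. We now bound the weights and leave the size free.

**Definition 2 (Finite cost)** *An atom of order $k$ is a product $a=\prod_{i=1}^k\sigma(w_i\cdot\mathbf x+b_i)$ with $|w_i|^2+b_i^2\le1$. A function has finite cost at order $k$ if, on each compact $K\subset\Omega$, it equals $\int a\,d\mu$ for a finite signed measure $\mu$ on the parameters of these atoms.*

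Equivalently, on each $K$ the function is a uniform limit of combinations $\sum c_ja_j$ with $\sum|c_j|$ bounded. Order zero gives the constants. Order one gives the Barron space of shallow ReLU networks on compact subsets [13].

The *kink* of a spline $f$ across a hyperplane $H$ with unit normal $n$ is

$$\kappa_Hf(y)=\lim_{t\downarrow0}\frac{f(y+tn)+f(y-tn)-2f(y)}{t},\qquad y\in H\cap\Omega\text{ generic}.\tag{5}$$

This is the jump of the normal derivative, and it is piecewise polynomial on $H\cap\Omega$. If it is continuous, we can take its kink across a hyperplane of $H$, and so on along a flag. A function on a single point counts as constant.

**Theorem 4** *Let $k\ge1$. A spline has finite cost at order $k$ if and only if, along every flag, its $r$-fold kinks are continuous for $r<k$ and constant for $r=k$.*

**Corollary 2**

1. *Every $C^1$ spline, in any dimension, has finite cost at order one.*
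2. *A ReLU network has finite cost at some order if and only if it equals a finite network with one hidden layer on $\Omega$.*

**Remark 3** The usual Sobolev conditions for finite cost require more than $p/2$ derivatives [13]. For splines, one derivative suffices. The cost itself depends on the spline and on the dimension. Part 2 strengthens Corollary 1: at any fixed order, approximating a non-shallow ReLU network uniformly on compact sets forces the weights to diverge. Proofs are in Appendix D.

## 6 Worked Examples

Table 1 applies the two criteria on a ball centered at the origin. The box spline is the one in Appendix A, scaled to have its support inside the ball.

Table 1: Least interaction order. "None" means that no order suffices.

| Function | Exact PAM | Finite cost |
|---|---|---|
| $\sigma(x_1)\cdots\sigma(x_r)$ | $r$ | $r$ |
| $x_2\,\sigma(x_1)$ | 2 | 2 |
| $\sigma(x_1)^2\sigma(x_2)^2$ | 4 | 1 |
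| $\max(0,x_1,x_2)$ | none | none |
| $\max(0,x_1,x_2)^2$ | 2 | 2 |
| $\max(0,x_1,x_2,x_3)^j$, $j\ge1$ | none | none |
| $C^1$ quadratic box spline in $\mathbb R^3$ | none | 1 |

In the sixth row, the kink across $x_1=x_2$ is a nonzero multiple of $x_1^{j-1}$ where $x_1>\max(0,x_3)$, and is zero elsewhere. It is therefore discontinuous.

For Theorem 2, a hyperplane has $\pi_H=z$. A flat of codimension two lying on $n$ hyperplanes has $\pi_F=(2n-3)z^2-(n-2)z^3$. Three concurrent lines in the plane thus give $\dim\mathcal A_1=6$ and $\dim\mathcal A_2=18$. The full spline spaces have dimensions 7 and 19. For the lines $x_1=0$, $x_2=0$ and $x_1=x_2$, the missing function is $\max(0,x_1,x_2)$.

## 7 Conclusions and Future Work

Iterated jumps decide whether a piecewise polynomial is a PAM, which gates must interact, and how deep the trees must be. Iterated kinks decide the order needed when the weights are bounded and the size is free. These results concern representation, and do not address training. It remains open to find the fewest terms in (3), and to obtain criteria for smoother gates and curved boundaries.

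## References

[1] T. Zhu, F. Dou, X. Wang, J. Lu, J. Bi. Polyhedron Attention Module: Learning adaptive-order interactions. NeurIPS, 2023.

[2] J. Friedman. Multivariate adaptive regression splines. *Ann. Statist.* 19, 1991.

[3] M. Jordan, R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Comput.* 6, 1994.

[4] A. Varchenko, I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21, 1987.

[5] C. Koutschan, A. Ponomarchuk, J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421.

[6] R. DeVore, B. Hanin, G. Petrova. Neural network approximation. *Acta Numer.* 30, 2021.

[7] C. Chui, R.-H. Wang. Multivariate spline spaces. *J. Math. Anal. Appl.* 94, 1983.

[8] L. Billera. The algebra of continuous piecewise polynomials. *Adv. Math.* 76, 1989.

[9] Z. Lai, L.-H. Lim. Pierce–Birkhoff conjecture is true for splines. arXiv:2507.07976.

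[10] J. Hu, S. Xu. Exact neural representation of piecewise polynomials: Optimal depth and function spaces. arXiv:2612.12557.

[11] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. arXiv:1910.01635.

[12] S. McCarty. Piecewise linear functions representable with infinite width shallow ReLU neural networks. arXiv:2307.14373.

[13] W. E, S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. arXiv:2006.05982.

[14] A. Conca, J. Herzog. Castelnuovo–Mumford regularity of products of ideals. *Collect. Math.* 54, 2003.

[15] B. Elias, N. Proudfoot, M. Wakefield. The Kazhdan–Lusztig polynomial of a matroid. *Adv. Math.* 299, 2016.

[16] C. Checa et al. Trivariate splines on fans of hyperplane arrangements and Koszul homology. arXiv:2606.18298.

[17] C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.

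# Appendixes

## A Proof of Theorem 1

We work in a more general setting, in which $\Omega$ may be unbounded. Write $\mathcal H_F$ for the hyperplanes containing a flat $F$. Let $R$ be a polynomial ring over $\mathbb R$ in finitely many variables. Fix $\lambda_1,\dots,\lambda_m\in R$ of degree at most one. Assume that, for each flat $F$, the $\lambda_i$ with $H_i\in\mathcal H_F$ have a common zero. Let $I_F$ be the ideal they generate.

A *labeling* $u$ assigns an element of $R$ to each polyhedron. Its jumps, its active flats and $\rho(u)$ are defined by (1), with $J_0=u$. Let $h_i$ be the labeling $\mathbb 1(\ell_i>0)$.

**Lemma 1**

*(a) Each $J_r$ is well defined and locally constant on generic points, and enlarging $\mathcal H$ does not change it. It is zero unless all $F_j$ are flats. For $r\ge1$, $J_r(y)$ is a signed sum of labels of polyhedrons whose closures contain $y$, and the signs add to zero.*

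*(b) If $\rho(u)\le r$, each $J_r$ is constant on the generic points of $F_r\cap\Omega$.*

*(c) Let $\rho(u)\le r$. For each active flat $F$ of codimension $r$, choose a generic $y\in F\cap\Omega$. Let $u_F$ be the labeling of $(\mathbb R^p,\mathcal H_F)$ that agrees with $u$ near $y$. Then every nonzero jump of $u_F$ is a jump of $u$ along the same flag, and all $r$-fold jumps of $u-\sum_Fu_F$ vanish.*

**Proof:** (a) Near a generic point of $F_j$, the set $F_{j-1}\setminus F_j$ consists of two half-balls of generic points. By induction, $J_{j-1}$ is constant on each. This gives the first and last assertions. If $F_{j-1}$ is a flat and $F_j$ is not, every $H_i$ containing $F_j$ contains $F_{j-1}$. Generic points of $F_j$ are then generic in $F_{j-1}$, so $J_j=0$.

(b) Join two generic points of $F_r\cap\Omega$ by a segment. After a small perturbation, it crosses the hyperplanes $F_r\cap H_i$ of $F_r$ only at their generic points. At each crossing $J_r$ changes by an $(r+1)$-fold jump, which is zero.

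(c) The labeling $u_F$ and the flats of $\mathcal H_F$ are invariant under dilations about $y$. So every nonzero jump of $u_F$ occurs arbitrarily close to $y$, where $u_F=u$. The only flat of $\mathcal H_F$ with codimension $r$ is $F$. By (b), $u$ and $u_F$ have the same jumps along all flags ending at $F$. $\square$

Call $u$ *admissible* if its $r$-fold jumps along each flag of flats lie in $I_{F_r}^r$, for every $r\ge1$. Piecewise polynomials are the case $R=\mathbb R[\mathbf x]$ and $\lambda_i=\ell_i$. In that case $\lambda_ih_i=\sigma(\ell_i)$, and admissibility is condition (c) of Theorem 1.

**Lemma 2** *For every $q\in R$ and every index set $S$, the labeling $q\prod_{i\in S}\lambda_ih_i$ is admissible.*

**Proof:** Each jump is an integer multiple of $q\prod_{i\in S}\lambda_i$. Apply Lemma 1(a) to the arrangement $\{H_i:i\in S\}$. If an $r$-fold jump is nonzero, at least $r$ of these hyperplanes contain $F_r$. Thus at least $r$ factors lie in $I_{F_r}$. $\square$

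Let $A_k$ be the span of these labelings with $S$ independent and $\deg q\le k-|S|$.

**Proposition 1** *Every admissible labeling of degree at most $k$ belongs to $A_k$.*

**Proof:** We use induction on $r$ to prove the claim for all choices of the data with $\rho(u)\le r$.

**Base Case:** If $r=0$, then $u$ is constant by Lemma 1(b).

**Inductive Step:** Let $r\ge1$. By Lemma 1(c), $u$ is the sum of the $u_F$ and a labeling with $\rho<r$. All of these are admissible and have degree at most $k$. So it suffices to treat one $u_F$. We may therefore assume that $\Omega=\mathbb R^p$ and that the hyperplanes intersect in a flat $F$ of codimension $r$.

*Step 1: reduction to homogeneous labels.* Translate the variables of $R$ so that all $\lambda_i$ are linear forms. Let $L$ be their span. Write $R=R'[\mathbf w]$, where $R'$ is generated by $L$ and $\mathbf w$ lists the remaining variables.

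Every $I_G^j$ is generated by homogeneous elements of $R'$. Expand $u$ in monomials in $\mathbf w$, and split each coefficient into homogeneous parts. Each part is then admissible. So we may assume that $R=R'$ and that all labels are homogeneous of degree $k$.

If $k<r$, the $r$-fold jumps have degree $k$ and lie in $I_F^r$, so they vanish. The induction hypothesis then applies. Assume from now on that $k\ge r$.

*Step 2: removing a variable.* We use a second induction, on $\dim L$. If $L=0$, then $u=0$, since $k\ge1$. Otherwise, let $L_G$ be the span of the $\lambda_i$ with $H_i\supseteq G$. Choose a nonzero $t\in L$ outside every $L_G$ that is a proper subspace of $L$.

Reduce the labels and the $\lambda_i$ modulo $t$, leaving the hyperplanes unchanged. The result is an admissible labeling over the polynomial ring $R/(t)$, which has one variable fewer. By the second induction it has the required expansion, and we may take the coefficients to be homogeneous. Lifting them to $R$ gives

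$$u=a+tv,\qquad a\in A_k,\tag{6}$$

where $v$ is homogeneous of degree $k-1$. By Lemma 2, $tv$ is admissible.

*Step 3: cancelling $t$.* Let $J$ be a $j$-fold jump of $v$ along a flag ending at a flat $G$, with $1\le j<r$. We know that $tJ\in I_G^j$.

- If $L_G\ne L$, choose variables consisting of a basis of $L_G$, the form $t$, and further forms. Then $I_G^j$ is generated by monomials that do not involve $t$. Hence $J\in I_G^j$.
- If $L_G=L$, then $J\in I_G^j$ because $J$ is homogeneous of degree $k-1\ge j$.

Thus $v$ satisfies the admissibility conditions for all flags of length less than $r$.

*Step 4: gluing two half-spaces.* Fix $i$. The open half-spaces $\{\pm\ell_i>0\}$ are convex and do not meet $F$. On each of them, $v$ is admissible with $\rho<r$. By the first induction, $v$ agrees there with some $v^\pm\in A_{k-1}$. Therefore

$$\lambda_iv=\lambda_iv^-+\lambda_ih_i\,(v^+-v^-).\tag{7}$$

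For each index set $S$ occurring in $v^\pm$, the flat $\bigcap_{j\in S}H_j$ meets one of the half-spaces. It contains $F$ but is not contained in $H_i$, so $S\cup\{i\}$ is independent. Hence (7) shows that $\lambda_iv\in A_k$.

Since $t$ is a linear combination of the $\lambda_i$, we get $tv\in A_k$. By (6), $u\in A_k$. $\square$

Now apply Lemma 1(c) repeatedly, for $r=\rho(u),\dots,0$. No step creates a new active flat, and each step preserves admissibility and the degree bound. For admissible $u$ of degree at most $k$, we obtain

$$u=\sum_{F\text{ active}}u_F,\tag{8}$$

where $u_F$ is an admissible labeling of $\mathcal H_F$ with degree at most $k$. Proposition 1 expands $u_F$ using independent subsets of $\mathcal H_F$. These have size at most $\operatorname{codim}F\le\rho(u)$.

**Proof of Theorem 1:** The expansion just obtained proves (c)$\Rightarrow$(d). Section 2 gives (d)$\Rightarrow$(a)$\Rightarrow$(b). Substituting $x_j=\sigma(x_j)-\sigma(-x_j)$ in each $q_S$ gives the statement about order.

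For (b)$\Rightarrow$(c), enlarge $\mathcal H$ to include the hyperplanes of the nonconstant $\mu_j$. We have $\sigma(-\ell)=\sigma(\ell)-\ell$ and $\sigma(\ell)^2=\ell\,\sigma(\ell)$. So Lemma 2 shows that every polynomial in the $\sigma(\mu_j)$ satisfies (c).

Fix a flag of length $r$ and a generic $y\in F_r\cap\Omega$. Replace $G$ by its Taylor polynomial of degree $r-1$ at $(\sigma(\mu_j(y)))_j$. This gives a polynomial $g$ in the hinges with $f-g=O(|\mathbf x-y|^r)$.

A polyhedron whose closure contains $y$ coincides near $y$ with an open cone. Hence the piece of $f-g$ on it vanishes to order $r$ at $y$. By Lemma 1(a) and condition (c) for $g$, the jump $J_r(y)$ of $f$ vanishes to order $r$ at $y$. The same polynomial is the jump at all nearby points of $F_r$, and the argument applies at each of them. So it vanishes to order $r$ on all of $F_r$. $\square$

**Proof of Corollary 1:** (1) All pieces adjacent to a point $y$ have the same Taylor polynomial of degree $p-1$ at $y$. By Lemma 1(a), every jump with $r\ge1$ vanishes to order $p\ge r$ on $F_r$.

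(2) Take $2p-1$ vectors, any $p$ of which are independent. Their box spline is a nonzero, compactly supported spline of degree $p-1$ and class $C^{p-2}$ [17, Chapter I]. Scale and translate it to a function $f$ supported inside $\Omega$.

If $f$ were a PAM, it would be a finite combination of products of fewer than $p$ hinges. Each product is constant along some direction $v_j\ne0$. Then $\partial_{v_1}\cdots\partial_{v_N}f=0$ as a distribution on $\Omega$, and hence on $\mathbb R^p$. Taking Fourier transforms gives $f=0$, a contradiction.

(3) For $k=1$, the expansion (3) is a network with one hidden layer. Every such network is a PAM. $\square$

## B Proof of Theorem 2

**Proof:** For a flat $F$, let $T_F$ be the space of tuples of jumps along all flags ending at $F$, taken over the admissible labelings of $(\mathbb R^p,\mathcal H_F)$. These jumps are constant by Lemma 1(b). By Lemma 1(c), on any open convex set, taking $r$-fold jumps induces an isomorphism

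$$\frac{\{u\text{ admissible}:\rho(u)\le r\}}{\{u\text{ admissible}:\rho(u)\le r-1\}}\ \cong\bigoplus_{\operatorname{codim}F=r}T_F.\tag{9}$$

The sum runs over flats meeting that set, and the denominator is zero when $r=0$. The isomorphism commutes with restriction to smaller convex sets.

First take $\lambda_i=\ell_i$. With the origin placed on $F$, homogeneous parts of admissible labelings of $\mathcal H_F$ are admissible. So $T_F=\bigoplus_kT_F^k$ is graded, and (9) respects upper bounds on the degree. Define the power series

$$\tilde\pi_F=(1-z)^p\sum_k(\dim T_F^k)\,z^k.$$

By (9), Theorem 2 holds with $\tilde\pi_F$ in place of $\pi_F$. Clearly $\tilde\pi_{\mathbb R^p}=1$. Admissibility shows that $z^r$ divides $\tilde\pi_F$, where $r=\operatorname{codim}F$.

For $G\supseteq F$, the coordinates along $F$ enter $T_G$ as free polynomial variables, so removing them does not change $\tilde\pi_G$. We may thus assume that $p=r\ge1$, $F=\{0\}$ and $\mathcal H=\mathcal H_F$. It suffices to prove

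$$\sum_G(-1)^{\operatorname{codim}G}\dim T_G^k=0\qquad(k\ge r).\tag{10}$$

Indeed, (10) says that the alternating sum of the $\tilde\pi_G$ is $(1-z)^r$ times a polynomial of degree less than $r$. Induction on $r$ then gives $\tilde\pi_F=\pi_F$.

To prove (10), we again allow any linear forms $\lambda_i$ that span the linear forms of $R$. Put $X=\mathbb R^r\setminus\{0\}$. Let $\mathcal Z^k$ be the sheaf on $X$ of admissible labelings that are homogeneous of degree $k$. Its sections are locally constant off the hyperplanes, and admissibility is a local condition.

By (9), $\mathcal Z^k$ has a finite filtration whose quotients are direct sums of constant sheaves $T_G^k$ on the closed sets $G\cap X$. Consequently it has no higher cohomology on open convex subsets of $X$. We claim that

$$H^j(X,\mathcal Z^k)=0\qquad(j>0,\ k\ge r).\tag{11}$$

Let $\iota$ be the inclusion of $\{\ell_i>0\}$ in $X$. Take a section of $\iota_*\iota^*\mathcal Z^{k-1}$, multiply it by $\lambda_i$, and extend it by zero. The result is admissible: on a ball, Proposition 1 expands the section on the convex part where $\ell_i>0$, and then Lemma 2 applies. So multiplication by $\lambda_ih_i$ factors as

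$$\mathcal Z^{k-1}\to\iota_*\iota^*\mathcal Z^{k-1}\to\mathcal Z^k.$$

The higher direct images of $\iota^*\mathcal Z^{k-1}$ vanish, since balls meet the half-space in convex sets. The cohomology of the middle sheaf is therefore that of $\mathcal Z^{k-1}$ on the half-space, which is zero in positive degrees. The same argument applies to $\lambda_i(1-h_i)$. Hence multiplication by $\lambda_i$, and so by any linear form, induces zero on $H^j$ for $j>0$.

Choose $t$ as in Step 2 of Proposition 1, and let $\bar{\mathcal Z}^k$ be the corresponding sheaf over $R/(t)$. For $k\ge r$, the sequence

$$0\to\mathcal Z^{k-1}\xrightarrow{\ t\ }\mathcal Z^k\to\bar{\mathcal Z}^k\to0$$

is exact on $X$. Surjectivity follows by lifting the expansions of Proposition 1 on balls. Exactness in the middle is Step 3, since flags of flats meeting $X$ have length less than $r$. So $H^j(X,\mathcal Z^k)$ injects into $H^j(X,\bar{\mathcal Z}^k)$ for $j>0$. When $R$ has no variables, $\mathcal Z^k=0$. Induction on the number of variables proves (11).

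For $k\ge r$, the conditions at the origin hold automatically. So $\dim H^0(X,\mathcal Z^k)=\sum_G\dim T_G^k$, by (9) on $\mathbb R^r$. By (11), this is the Euler characteristic of $\mathcal Z^k$. The set $G\setminus\{0\}$ has Euler characteristic $1-(-1)^{\dim G}$. The filtration therefore gives

$$\sum_G\dim T_G^k=\sum_G\big(1-(-1)^{\dim G}\big)\dim T_G^k,$$

which is (10). $\square$

## C Proof of Theorem 3

**Proof:** (1) Jumps are linear, so a flat that is active for $f$ is active for one of its terms. By Lemma 1(a), it is an intersection of that term's hinge hyperplanes. Some $r$ of them already cut it out.

(2) This is (8).

(3) A PAM of depth $D$ has degree at most $D$. Expanding its gates gives terms consisting of an affine function times at most $D-1$ hinges. So $\rho(f)\le D-1$, by part 1.

Conversely, expand each $q_S$ in (3) into monomials. A constant monomial needs $|S|\le\rho(f)$ gates. For any other monomial, keep one coordinate as the value function and write the remaining coordinates as differences of hinges. This needs at most $\deg f-1$ gates. $\square$

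## D Proof of Theorem 4

Following the viewpoint of [11], we work with Laplacians. Let $B\supset\Omega$ be an open ball of radius $M$ about the origin. For a distribution $w$ on $B$, set

$$|w|_k=\inf\Big\{\|\mu\|:\ \Delta\!\int a\,d\mu=w\text{ on }B\Big\},$$

where the atoms have order $k$. Since $1$ is an atom of order one, $|w|_{k+1}\le|w|_k$. By weak-* compactness, the sets $\{|w|_k\le c\}$ are closed and convex. Hence the triangle inequality for $|\cdot|_k$ extends to series and integrals of distributions.

**Lemma 3** *Let $P$ be an intersection of at most $s$ open half-spaces. Let $q$ be a polynomial of degree at most $d$, with coefficients bounded by one. Then $|q\,\mathbb 1_P|_1\le C(p,M,d,s)$.*

**Proof:** First consider a ridge function $\phi(v\cdot\mathbf x+c)$ with $v\ne0$. On $B$ it is the Laplacian of

$$\int_{-M}^M\sigma\big(v\cdot\mathbf x/|v|-b\big)\,\phi(|v|b+c)\,db.$$

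The Cauchy–Schwarz inequality gives

$$|\phi(v\cdot\mathbf x+c)|_1\le C\,\|\phi\|_{L^2(\mathbb R)}\,|v|^{-1/2}.\tag{12}$$

Next let $\Phi\in C_c^\infty(\mathbb R^n)$ be real. Fourier inversion in polar coordinates gives

$$\Phi(z)=\int_{S^{n-1}}\phi_\omega(\omega\cdot z)\,d\omega,\qquad\phi_\omega(b)=\frac1{2(2\pi)^n}\int_{\mathbb R}|\tau|^{n-1}\hat\Phi(\tau\omega)\,e^{i\tau b}\,d\tau.$$

The $\phi_\omega$ are real, and they are uniformly bounded in $L^2$ by Plancherel's theorem. For a nonzero linear map $\Lambda:\mathbb R^p\to\mathbb R^n$, there is a unit vector $e$ with $|\Lambda^\top\omega|\ge\|\Lambda\|\,|\omega\cdot e|$ for all $\omega$. The function $|\omega\cdot e|^{-1/2}$ is integrable on the sphere. So (12) yields

$$|\Phi(\Lambda\mathbf x+c)|_1\le C_\Phi\,\|\Lambda\|^{-1/2}.\tag{13}$$

We may assume that $q$ is a monomial and that $P$ meets $B$. Discard the half-spaces containing $B$. The rest are $\{\nu_i>0\}$, with $\nu_i$ affine, $|\nabla\nu_i|=1$ and $|\nu_i|\le2M$ on $B$. Choose a smooth nonincreasing $\theta$ equal to $1$ on $(-\infty,2M]$ and to $0$ on $[4M,\infty)$. Put $\chi(b)=\theta(b)-\theta(2b)$. On $B$ we then have, with bounded convergence,

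$$q\,\mathbb 1_P=\sum_{j_1,j_2,\dots\ge0}q(\mathbf x)\prod_i\chi\big(2^{j_i}\nu_i(\mathbf x)\big).$$

After cutting off $q$ outside $B$, each term is one fixed $\Phi\in C_c^\infty$ evaluated at $(\mathbf x,2^{j_1}\nu_1,2^{j_2}\nu_2,\dots)$. By (13), its $|\cdot|_1$ value is at most $C2^{-\max_ij_i/2}$. These bounds are summable. If no half-space remains, there is a single term, with $\|\Lambda\|=1$. $\square$

**Lemma 4** *Let $\delta_H$ be surface measure on a hyperplane $H$ meeting $B$, and let $a$ be an atom of order $k-1$. Then $|a\,\delta_H|_k\le C(p,M,k)$.*

**Proof:** Use orthonormal coordinates $(t,y)$ with $H=\{t=0\}$ and origin in $H\cap B$. Put $g(y)=a(0,y)$. If $p=1$, then $\Delta(\sigma(t)g)=a\,\delta_H$ and we are done. Otherwise, fix a smooth probability density $\phi$ supported in the unit ball of $\mathbb R^{p-1}$, and set

$$u(t,y)=\sigma(t)\,Q(t,y),\qquad Q(t,y)=\int g(y-tv)\,\phi(v)\,dv.$$

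The function $u$ is an average of bounded multiples of atoms of order $k$, so $|\Delta u|_k\le C$. We claim that

$$\Delta u=g\,\delta_H+\sum_i\int\mathbb 1(t>0)\,(\partial_ig)(y-tv)\,\psi_i(v)\,dv,\tag{14}$$

where $\psi_i=-2v_i\phi+\sum_j\partial_{v_j}\big[(\delta_{ij}+v_iv_j)\phi\big]$.

For smooth $g$, we have $\Delta u=g\,\delta_H+\mathbb 1(t>0)(2\partial_tQ+t\Delta Q)$. Moreover,

$$\partial_tQ=-\int v\cdot\nabla g(y-tv)\,\phi\,dv,\qquad\Delta Q=\sum_{i,j}\int(\delta_{ij}+v_iv_j)(\partial_{ij}g)(y-tv)\,\phi\,dv.$$

Use $t(\partial_{ij}g)(y-tv)=-\partial_{v_j}[(\partial_ig)(y-tv)]$ and integrate by parts to obtain (14). Our $g$ is locally Lipschitz. Its mollifications converge locally uniformly, and their gradients converge in $L^1_{\rm loc}$. So (14) holds for it as well.

For each $v$, the function $\mathbb 1(t>0)(\partial_ig)(y-tv)$ is a polynomial times the indicator of an intersection of at most $k$ half-spaces. The degree and coefficients of this polynomial are uniformly bounded. Lemma 3 therefore bounds the last term of (14), and the result follows. $\square$

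**Proof of Theorem 4:** We show that, for $k\ge1$, a piecewise polynomial $f$ has finite cost at order $k$ if and only if it is continuous and every $\kappa_Hf$ has finite cost at order $k-1$ on $H\cap\Omega$. The theorem follows by induction on $k$, because order zero gives the constants. Atoms on $H$ and restrictions to $H$ of atoms on $\mathbb R^p$ agree up to bounded factors, so we do not distinguish them.

*Necessity.* A function of finite cost is continuous. Suppose that $f=\int a\,d\mu$ on a neighborhood of a compact subset of $H\cap\Omega$. For $a=\prod_i\sigma(\mu_i)$ with $\mu_i=w_i\cdot\mathbf x+b_i$, direct calculation gives, almost everywhere on $H$,

$$\kappa_Ha=\sum_i\mathbb 1(\mu_i|_H\equiv0)\,|w_i|\prod_{j\ne i}\sigma(\mu_j).$$

The quotients in (5) are uniformly bounded, because the atoms are uniformly Lipschitz on $B$. Fubini's theorem and dominated convergence give $\kappa_Hf=\int\kappa_Ha\,d\mu$ almost everywhere on $H$ in that neighborhood. This is a mixture of atoms of order $k-1$ with mass at most $k\|\mu\|$.

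*Sufficiency.* Let $q_P$ be the piece of $f$ on the polyhedron $P$. Since $f$ is continuous, the divergence theorem gives

$$\Delta f=\sum_P(\Delta q_P)\,\mathbb 1_P+\sum_i(\kappa_{H_i}f)\,\delta_{H_i}\qquad\text{on }\Omega.$$

Given a compact $K\subset\Omega$, choose an open $\Omega'\supset K$ with compact closure in $\Omega$. On $H_i\cap\overline{\Omega'}$, the kink is a mixture of atoms of order $k-1$ with finite mass. By Lemmas 3 and 4, there is a mixture $u$ of atoms of order $k$, with finite mass, such that $\Delta u=\Delta f$ on $\Omega'$.

The difference $f-u$ is harmonic on $\Omega'$, so it agrees near $K$ with some $\Phi\in C_c^\infty(\mathbb R^p)$. Taylor's formula writes $\cos(\xi\cdot\mathbf x+c)$ on $B$ as a mixture of atoms of order one with mass $O(1+|\xi|^2)$. By Fourier inversion, $\Phi$ is also such a mixture, with finite mass. Hence $f=u+\Phi$ has the required form on $K$. $\square$

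**Proof of Corollary 2:** (1) All kinks of a $C^1$ spline are zero.

(2) The kinks of a ReLU network $f$ are piecewise constant. If $f$ has finite cost at some order, they are continuous, so $\kappa_{H_i}f$ is a constant $c_i$. Normalize so that $|\nabla\ell_i|=1$. Then $f-\sum_ic_i\sigma(\ell_i)$ is a linear spline with no kinks, and is therefore affine. The converse is immediate. $\square$
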